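# On approximating tree-like metrics by spanning trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Konjevod, Ravi and Salman convert hierarchically well-separated trees (HSTs) into spanning trees of a graph's *metric* at a constant loss. We ask how much is lost when the trees must be spanning trees of the *graph*. For $n$-vertex graphs with unit edge lengths whose metric is within a fixed factor $c\ge4$ of a tree metric, the best distribution on spanning trees has worst-case distortion $\Theta(\log\log n/\log\log\log n)$. The previous upper bound was $O(\log n)$, which is optimal for a single spanning tree. Outside this class the loss can be larger. Some weighted graphs within a constant factor of one HST require distortion $\Omega(2^{\sqrt{2\log\log n}})$, and on some unit-length graphs random spanning trees are worse than random tree metrics by a factor $\Omega((\log n)^{1/3})$. We also show that a graph can have weak probabilistic partitions with constant parameters at every scale without having strong ones.

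*Keywords:* Metrics; Tree metrics; Spanning trees; Probabilistic approximations; Probabilistic partitions

## 1. Introduction

### 1.1. Tree metrics and spanning trees

Alon et al. [2] studied the approximation of a graph metric by a random spanning tree. Bartal [3] allowed any tree whose distances dominate those of the graph, and Fakcharoenphol et al. [11] obtained the optimal distortion $O(\log n)$ in that model. The bound for spanning trees was improved by Elkin et al. [10] and by Abraham and Neiman [1], and a recent preprint of Hajiaghayi [13] brings it to $O(\log n)$. The two models therefore have the same worst case. This says nothing about how they compare on a given graph.

The comparison arises three times in the work of Konjevod, Ravi and Salman [14]. They build HSTs from weak partitions, whose clusters may rely on outside paths to have small diameter. They extend the grid lower bound of [2] from spanning trees to all dominating trees. Finally, they lift their HSTs to trees on the original vertex set, noting that these need not be subgraphs. Gupta [12] showed that additional vertices can be removed from any tree at a constant loss. It is natural to ask whether the additional *edges* can be removed as well, and whether weak partitions of a graph can be made strong.

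Without randomization the answer is known for unit lengths. If one tree approximates such a graph with distortion $c$, then some spanning tree has distortion $O(c\log n)$ (Dragan and Köhler [9]). The logarithm is needed even for constant $c$ [4,9,16]. The graphs with bounded $c$ are exactly those of bounded tree-length, and they include the chordal graphs; see the survey [8].

For distributions, we know of no earlier sublogarithmic upper bound on this class, and of no earlier family on which the two models differ by an unbounded factor. Conversions from weak to strong partitions with polylogarithmic loss are used in distributed computing [6].

### 1.2. Our results

We first consider unit-length graphs that one tree approximates with distortion $c$. We show that they have random spanning trees of distortion $O(c\log\log n)$ (Section 2). For fixed $c$ we improve this to $O(\log\log n/\log\log\log n)$ (Section 3). Both are existence results, and we do not discuss running times.

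We then prove that the second bound is optimal for every fixed $c\ge4$ (Section 4). So randomization removes most of the logarithmic loss, but not all of it.

Finally, we turn to HSTs (Section 5). We give weighted graphs that one 2-HST approximates with constant distortion, while random spanning trees need distortion $\Omega(2^{\sqrt{2\log\log n}})$. The same graphs separate weak from strong probabilistic partitions by this factor. Another choice of parameters gives unit-length graphs on which the two models of probabilistic approximation differ by $\Omega((\log n)^{1/3})$.

We leave two questions open. The largest ratio between the models lies between $\Omega((\log n)^{1/3})$ and $O(\log n)$. Also, our separation concerns partitions of the graph itself. The construction in [14] assumes weak partitions of *every subgraph*, and we do not decide whether that hypothesis yields strong ones.

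## 2. Probabilistic approximation by spanning trees via merging

Graphs are finite and connected unless stated otherwise, and $\log$ has base 2.

**Definition 2.1.** A weighted tree $T$ with $V(G)\subseteq V(T)$ *dominates* $G$ if $d_T\ge d_G$ on $V(G)$. A random dominating tree has *distortion* at most $D$ if $\mathbf E[d_T(u,v)]\le D\,d_G(u,v)$ for all $u,v\in V(G)$. We write $\tau(G)$, $\alpha(G)$ and $\sigma(G)$ for the least distortion of a single dominating tree, a random dominating tree and a random spanning tree of $G$, respectively.

To bound the distortion by $D$, it suffices to show that the ends of each edge have expected tree distance at most $D$ times its length.

In Sections 2 and 3, $G$ has $n\ge4$ vertices, unit lengths, and $\tau(G)\le c$. Fix a breadth-first-search (BFS) tree with root $z$. The *level* of a vertex is its distance from $z$.

**Definition 2.2.** Take a component of the subgraph induced by the levels $\ge t$. Its vertices of level $t$ form a *bag*, and all its vertices lie *below* that bag.

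**Lemma 2.3** [7, Lemma 4]. *Two vertices of the same bag are at distance at most $3c$ in $G$.*

Put $h=\lfloor 3c/2\rfloor+1$ and $b=4h$. Let $A$ be a bag whose level $t$ is a multiple of $2h$. Its *slab* $X(A)$ is the subgraph, possibly disconnected, induced by the vertices below $A$ of levels $t+1,\dots,t+2h$. The *children* of $A$ are the bags of level $t+2h$ in this slab. We use two properties.

* **(S1)** Every vertex of $X(A)$ reaches $A$ in at most $b/2$ BFS steps.
* **(S2)** Two vertices of the same child are at distance at most $b$ in $X(A)$.

For (S2), go up from both vertices to level $t+h$. The two ancestors lie in one bag, so a path of length at most $3c<2h$ joins them. This path stays within $h-1$ levels of $t+h$, and hence inside the slab.

From now on we use only bags whose level is a multiple of $2h$. They form a rooted tree, in which we count *generations*. Their slabs partition $V(G)\setminus\{z\}$.

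**Definition 2.4.** A *routing* of $X(A)$ gives each of its vertices an adjacent parent in $X(A)\cup A$, so that following parents always leads to $A$. Its *depth* is the largest number of steps needed.

Routing all slabs produces a spanning tree of $G$. Suppose that the vertices of some bag carry labels. As we route the slabs below it, each vertex inherits the label of its parent. Let $N(B)$ be the number of different labels on a bag $B$. This number never increases from a bag to its children.

We say that $G$ is *$(K,L)$-merging*, where $K\ge b$, if the following holds for every bag $A$. Give the vertices of $A$ distinct labels. Let the *target* $v$ be any random vertex of the bags $L$ generations below $A$. Then the first $L$ generations of slabs below $A$ can be routed, depending only on the distribution of $v$, so that

1. every vertex of these slabs reaches $A$ in at most $KL$ steps, and
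2. with probability at least $1/2$, the bag containing $v$ has a single label.

**Lemma 2.5.** *If $G$ is $(K,L)$-merging, it has a random spanning tree $S$ with*
$$\mathbf E[d_S(u,v)]\le (K/h)\,d_G(u,v)+8KL\qquad\text{for all }u,v.$$

**Proof.** Fix $A$. By the minimax theorem, there is a distribution on routings satisfying condition 1 under which *each* bag $L$ generations below $A$ has a single label with probability at least $1/2$. If there is no such bag, use BFS parents. Call a bag *initial* if its generation is a multiple of $L$, and sample these routings independently for all initial bags.

Let $A_0$ be the deepest initial bag with both $u$ and $v$ below it, and let $t$ be its level. Put $d=d_G(u,v)$. Every $u$–$v$ path visits a level smaller than $t+2hL$, so both vertices have level at most $t+2hL+d$. In $S$ they reach $A_0$ within $(2+d/(2hL))KL$ steps.

Let $A_0,A_1,\dots,A_J=\{z\}$ be the successive initial bags on the way to the root. Let $j$ be the first index for which all of $A_j$ is routed to one vertex of $A_{j+1}$, with $j=J$ if there is none. By independence $\Pr[j\ge i]\le2^{-i}$, so $\mathbf E[j]\le1$. The lemma follows from
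$$d_S(u,v)\le 2\left(3+j+\frac d{2hL}\right)KL.\qquad\square$$

To reduce the number of labels we use the exponential shifts of Miller, Peng and Xu [18], with the counting argument of Miller et al. [17].

**Lemma 2.6** (variant of [17,18]). *Let $Y$ be a possibly disconnected unit-length graph, joined by edges to a further vertex set $A$ carrying $N\ge2$ different labels. Let $w\ge1$. There is a random forest rooted in $A$, spanning the vertices of $Y$ reachable from $A$, with the following properties.*

*(i) With probability at least $1-N^{-4}$ it is* short*: the depth of each vertex exceeds its distance from $A$ by at most $10bw$.*

*(ii) For each reachable vertex $o$, the number $Z$ of labels within distance $b$ of $o$ in $Y$ satisfies $\mathbf E[Z]\le N^{1/w}$ and $\Pr[Z=1]\ge N^{-1/w}$.*

**Proof.** For a label $a$, let $d_a(u)$ be the least length of a path from $u$ through $Y$ to a vertex of $A$ labelled $a$. Choose independent exponential variables $\delta_a$ of rate $\theta=\ln N/(2bw)$. Each reachable $u$ takes the label maximizing $\delta_a-d_a(u)$, and its parent is the next vertex of a corresponding shortest path. Almost surely there are no ties, and then the parent has the same label. Since $\Pr[\delta_a>10bw]=N^{-5}$, we get (i).

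If label $a$ occurs within distance $b$ of $o$, its value $\delta_a-d_a(o)$ is within $2b$ of the largest value. Condition on the $j$th largest finite value and on which $j-1$ labels exceed it. By memorylessness, each of these exceeds it by more than $2b$ with probability at least $e^{-2b\theta}=N^{-1/w}$, independently. Thus $\Pr[Z\ge j]\le(1-N^{-1/w})^{j-1}$, which gives (ii). $\square$

**Lemma 2.7.** *Let $N(A)=N\ge2$, and let $B$ be a random child of $A$. Some routing of $X(A)$ of depth at most $41b$ gives $N(B)\le\sqrt N$ with probability at least $1/11$.*

**Proof.** Apply Lemma 2.6 with $Y=X(A)$ and $w=4$. By (S2) and Markov's inequality, the forest is short and $N(B)\le\sqrt N$ with probability at least $1-2^{-1/4}-2^{-4}>1/11$. Fix a suitable short outcome. $\square$

**Theorem 2.8.** *Every unit-length graph $G$ with $\tau(G)\le c$ has a random spanning tree $S$ with*
$$\mathbf E[d_S(u,v)]\le164\,d_G(u,v)+O(c\log\log n)\qquad\text{for all }u,v.$$
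*In particular, $\sigma(G)=O(c\log\log n)$.*

**Proof.** We show that $G$ is $(41b,L)$-merging for $L=\lceil22(1+\log\log n)\rceil$, and apply Lemma 2.5.

Work downward from the starting bag. Consider a bag that has several labels and lies above the target with positive probability. There we perform a *step*: we apply Lemma 2.7 to the child above the target, conditioning on the target being below the current bag. All other slabs use BFS parents.

Follow the bags above the target. A successful step at least halves $\log N$, so at most $1+\log\log n$ steps succeed. Each step succeeds with conditional probability at least $1/11$. The expected number of steps is therefore at most $11(1+\log\log n)\le L/2$. If the last bag has several labels, then $L$ steps were made. By Markov's inequality this has probability at most $1/2$. $\square$

## 3. Faster merging when $c$ is fixed

Lemma 2.6 divides $\log N$ by about $w$ at a depth proportional to $w$. We now prove a dichotomy. Either we can divide $\log N$ by about $w$ at constant depth, or depth $O(w)$ suffices to remove all but $O(\log n)$ labels. We first show how to spread a chosen set of labels.

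**Lemma 3.1.** *Let $B$ be a bag and $\Lambda$ a set of labels. There is a routing of $X(B)$ of depth at most $3b$ with the following property. If a child of $B$ contains a vertex whose BFS ancestor in $B$ has its label in $\Lambda$, then all labels on that child belong to $\Lambda$.*

**Proof.** Suppose a vertex has a path of length at most $2b$ through the slab to a vertex of $B$ with label in $\Lambda$. Then it takes the first edge of a shortest such path. Every other vertex takes its BFS parent. The claims follow from (S1) and (S2). $\square$

Put $w=\lceil\sqrt{\log\log n}\,\rceil$ and $\kappa=(b+1)^{-(b+1)}$. In this section $n$ is sufficiently large in terms of $c$.

**Lemma 3.2.** *Let $N(A)=N\ge(\log n)^w$. Let $v$ be a random vertex of the bags at least three generations below $A$. Let $B_1,B_2,B_3$ be the bags above $v$ that are one, two and three generations below $A$. At least one of the following holds.*

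*(a) Three generations of slabs can be routed, with total depth $O(b^2)$, so that $N(B_3)\le N^{6/w}$ with probability at least $\kappa/2$.*

*(b) Two generations of slabs can be routed, with total depth $O(b^2w)$, so that $N(B_2)\le1+\log n$ with probability at least $\kappa/4$.*

**Proof.** Write $X=X(A)$ and $y=N^{1/w}\ge\log n$. Let $x$ be the BFS ancestor of $v$ in $B_1$. We consider only targets of positive probability.

*Centers.* Order the vertices of $X$ greedily. Given $u_1,\dots,u_{j-1}$, choose $u_j$ to maximize the probability that $x$ is within distance $b$ in $X$ of $u_j$ and of no earlier vertex. Call this probability $m_j$. The *center* $\pi(x)$ is the first vertex in the order within distance $b$ of $x$. Then $m_j=\Pr[\pi(x)=u_j]$, and the $m_j$ are nonincreasing with sum 1. By the greedy choice,
$$\Pr\bigl[d_X(x,u)\le b\ \text{ and }\ \pi(x)\notin\{u_1,\dots,u_{j-1}\}\bigr]\le m_j\qquad\text{for all }u,j.\tag{1}$$
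For each possible $x$, fix a shortest path $P(x)$ in $X$ from $x$ to $\pi(x)$.

*Cells.* We use a variant of the first-center rule of [5]. Each vertex of $X$ independently picks a uniform radius in $\{0,\dots,b\}$. Its *color* is the first vertex in the order within that radius.

Suppose every vertex of $P(x)$ picks its own distance to $\pi(x)$, which happens with probability at least $\kappa$. Each of the resulting balls contains $\pi(x)$ and lies in the ball of radius $b$ about $x$. So all of $P(x)$ has color $\pi(x)$. Call the target *held* when this last property holds, and fix a coloring for which it is held with probability at least $\kappa$.

The *cell* $Q_u$ consists of the vertices reachable from $u$ by a path of length at most $b$ lying entirely in color $u$. Cells are disjoint, and some may be empty. For a held target, $P(x)\subseteq Q_{\pi(x)}$.

We shall contract vertex sets of this kind and route the contracted graph. To *expand* a contracted node, take a spanning tree of its set with diameter at most $2b$ and direct it toward the edge leading to the parent node. The whole set receives one label, and depths grow by a factor of at most $2b+1$.

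Call $u$ *popular* for a second-generation bag $B$ if
$$\Pr[\pi(x)=u\mid B_2=B]\ge y^{-6}.$$
Each such bag has at most $y^6$ popular vertices.

**Case 1.** *With probability at least $\kappa/2$, the target is held and $\pi(x)$ is popular for $B_2$.*

Contract all nonempty cells, take a breadth-first forest from $A$, and expand. This routes $X$ with depth at most $b(2b+1)$. Route the next generation of slabs by BFS parents. At each second-generation bag, apply Lemma 3.1 to the set of labels received by its popular vertices.

For a target as in this case, $x$ has the label of $\pi(x)$, and so does the BFS ancestor of $v$ in $B_2$. Hence $N(B_3)\le y^6$, and (a) holds.

**Case 2.** *With probability at least $\kappa/2$, the target is held and $\pi(x)$ is not popular for $B_2$.*

Call these targets *eligible*. We shall apply Lemma 2.6 many times in the same slab, keeping only a small part of each forest.

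Fix a vertex $o_B$ in every child $B$ of $A$. Let $W(x)$ consist of the vertices of $P(x)$, of a shortest path in $X$ from $x$ to $o_{B_1}$, and of the part in $X$ of the BFS path from $x$ to $A$. By (S1) and (S2), $W(x)$ has at most $3b$ vertices, all within distance $b$ of $x$ in $X$.

*Class $i$* consists of the vertices $u_j$ with $2^i\le j<2^{i+1}$. There are at most $1+\log n$ classes. The class of a target is that of its center.

We maintain the set $U$ of vertices already routed, initially empty. We process the classes in increasing order, spending $M=\lceil y^2\rceil$ rounds on each. The rounds use fresh randomness, independent of the target, and each proceeds as follows.

1. *Draw* each vertex $u$ of the current class independently with probability $y^{-3}$. For each drawn $u$, let $Q'_u$ be the set reachable from $u$ by paths of length at most $b$ inside $Q_u\setminus U$.
2. Form $Y$ from $X-U$ by contracting every nonempty $Q'_u$. Apply Lemma 2.6 to $Y$, $A$ and $w$.
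3. If the forest is short, then for each contracted node within distance $b$ of $A$, keep its forest path to $A$. Expand the contracted nodes on the kept paths, and add all vertices of $X$ so routed to $U$.

A kept path has at most $11bw$ nodes of $Y$. After the last round, vertices outside $U$ take their BFS parents. This routes $X$ with depth at most $11bw(2b+1)+b$.

Call a round *pure* for a child $B$ if the forest is short, the node containing $o_B$ is present in $Y$ and reachable from $A$, and only one label occurs within distance $b$ of that node. For each class with a pure round, put the label of its first pure round into $\Lambda_B$. Thus $|\Lambda_B|\le1+\log n$. Route $X(B)$ by Lemma 3.1 with the set $\Lambda_B$.

An eligible target is *free* as long as $W(x)\cap U=\emptyset$. For a second-generation bag $B$ and a class $i$, call $(B,i)$ *rich* at a given moment if the free class-$i$ targets below $B$ have at least $y^4$ different centers. We bound the three ways in which an eligible target can end with $N(B_2)>1+\log n$.

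*First, the target may not be free at the end of its class.* A vertex enters $U$ either inside a contracted node or as an uncontracted node. A fixed vertex lies in at most one cell, whose center is ever drawn with probability at most $My^{-3}\le2/y$. So vertices of the first kind meet $W(x)$ with probability at most $6b/y$.

By the end of class $i$, the expected number of vertices of the second kind is at most $2^{i+1}\cdot(2/y)\cdot11bw$. By (1), each of them lies in $W(x)$ for class-$i$ targets of total probability at most $m_{2^i}$. Since the $m_j$ are nonincreasing, $\sum_i2^im_{2^i}\le2$. The first event therefore has probability at most
$$\frac{6b}y+\frac{88bw}y\le\frac{94bw}y.$$

*Second, the target may be free at the end of its class $i$, while $(B_2,i)$ is not rich at that moment.* Fix the outcomes of all rounds and condition on $B_2$. In each class the targets in question have fewer than $y^4$ centers, none of them popular. The probability is at most $(1+\log n)\,y^4y^{-6}$.

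*Third, $(B_2,i)$ may be rich at the end of the target's class $i$, and yet $N(B_2)>1+\log n$.* Fix a pair $(B,i)$, and let $B'$ be the parent of $B$. Since $U$ only grows, richness at the end of the class implies richness at the start of each of its rounds.

Consider a round that starts with $(B,i)$ rich, and condition on the earlier rounds. The probability that no center of a free class-$i$ target below $B$ is drawn is at most $(1-y^{-3})^{y^4}\le e^{-y}$. The set $W(x)$ of any such target connects $o_{B'}$ to $A$ outside $U$. So whatever is drawn, Lemma 2.6 shows that the round is pure for $B'$ with probability at least $1/y-N^{-4}\ge1/(2y)$.

Consequently, outside an event of probability at most $Me^{-y}+e^{-y/2}$, richness at the end implies two things. Class $i$ has a pure round for $B'$, and in the first such round the center of some free target $v'$ below $B$ is drawn.

Let $x'$ be the BFS ancestor of $v'$ in $B'$. Since $v'$ is held and free, $x'\in Q'_{\pi(x')}$. This node is within distance $b$ of both $A$ and the node of $o_{B'}$. It is therefore routed in this round, and its label is in $\Lambda_{B'}$. Lemma 3.1 now gives $N(B)\le1+\log n$.

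Altogether, $N(B_2)\le1+\log n$ with probability at least
$$\frac\kappa2-\frac{94bw}y-\frac{1+\log n}{y^2}-Me^{-y}-e^{-y/2}.$$
As $y\ge\log n$, this is at least $\kappa/4$ for large $n$. Fixing a suitable outcome of the rounds proves (b). $\square$

**Theorem 3.3.** *For every fixed $c$, every $n$-vertex unit-length graph with $\tau(G)\le c$ satisfies*
$$\sigma(G)=O\!\left(\frac{\log\log n}{\log\log\log n}\right),$$
*where the constant depends on $c$.*

**Proof.** We argue as in Theorem 2.8, always conditioning on the target being below the current bag. If $N\ge(\log n)^w$, the step is an application of Lemma 3.2. In case (b) we append $w$ generations routed by BFS parents. If $2\le N<(\log n)^w$, the step is an application of Lemma 2.7. New steps begin at the bags where the previous one ends.

We stop, and use BFS parents for the rest, when $N=1$, when the bag has probability zero, or when fewer than $w+2$ of the $L$ generations remain. Each step occupies at most $w+2$ generations, and its depth is $O(b^2)$ times the number it occupies. So the depth condition holds with $K=O(b^2)$.

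Along the bags above the target, the number of successful steps is at most

* $1+\log\log n/\log(w/6)$ for steps of type (a);
* $1$ for steps of type (b), since $1+\log n<(\log n)^w$;
* $1+\log(w\log\log n)$ for applications of Lemma 2.7.

Every step succeeds with conditional probability at least $\kappa/4$. The expected number of generations occupied by steps is thus at most
$$E=\frac4\kappa\left(3+\frac{3\log\log n}{\log(w/6)}+(w+2)+1+\log(w\log\log n)\right).$$

Take $L=\lceil2E\rceil+w+2$. If the target's bag has several labels, the steps occupied more than $2E$ generations, which has probability at most $1/2$. Hence $G$ is $(K,L)$-merging with $L=O(\log\log n/\log\log\log n)$, and Lemma 2.5 applies. $\square$

## 4. Lower bounds

In this section we show that Theorem 3.3 is optimal. The argument goes through the partitions of [3,14].

**Definition 4.1.** The *strong diameter* of $C\subseteq V(G)$ is the diameter of $G[C]$, and its *weak diameter* is $\max_{u,v\in C}d_G(u,v)$. A strong (weak) *$(r,\rho,\lambda)$-partition* is a random partition of $V(G)$ into clusters of strong (weak) diameter at most $r\rho$, which cuts each edge of length $\ell$ with probability at most $\lambda\ell/r$.

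The next observation is standard.

**Lemma 4.2.** *For every $r>0$, $G$ has a weak $(r,2,\alpha(G))$-partition and a strong $(r,2,\sigma(G))$-partition. In both, the diameters are strictly less than $2r$.*

**Proof.** Sample the tree $T$, root it, and choose $\eta$ uniformly in $[0,r)$. Delete each tree edge whose ends have different values of $\lfloor(\text{depth}+\eta)/r\rfloor$. The components have diameter less than $2r$. Given $T$, vertices $u,v$ are separated with probability at most $d_T(u,v)/r$. If $T$ is a spanning tree, the components are subgraphs of $G$. $\square$

A *cycle* of a hypergraph is a cycle in its vertex–hyperedge incidence graph.

**Lemma 4.3.** *For integers $q,g\ge2$ there is a $q$-uniform hypergraph with $p=q^{5g}$ vertices and $2qp$ hyperedges in which every cycle has more than $g$ hyperedges.*

**Proof.** Add hyperedges one at a time. Each new one consists of $q$ vertices of degree less than $4q^2$ whose pairwise distances, counted in hyperedges, are at least $g$. This creates no forbidden cycle.

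While there are fewer than $2qp$ hyperedges, more than $p/2$ vertices have degree less than $4q^2$. A ball of radius $g-1$ has at most $(4q^3)^{g-1}\le p/q^5$ vertices. So the next $q$ vertices can be chosen greedily. $\square$

We now define a graph $G(s,k)$ for integers $s,k\ge1$. Attaching a copy of one structure to each hyperedge of another by a matching is the device of Descartes' construction of graphs with large chromatic number; see [15]. The use of girth to obstruct tree approximations and partitions goes back to [2,3].

Put $R=\max(s,k^s)$ and $q_0=2$. For $0\le i<s$, put
$$g_i=3R/k^i,\qquad q_{i+1}=q_i^{5g_i}.$$
Let $H_i$ be the hypergraph of Lemma 4.3 for $q_i$ and $g_i$. It has $q_{i+1}$ vertices and $e_i=2q_iq_{i+1}$ hyperedges. An *$i$-block* is a copy of $H_i$ in which every hyperedge is made a clique with edges of length $k^i$.

Start with one $(s-1)$-block, the *top* block, and join a vertex $z$ to all its vertices by edges of length $k^s$. Then, for every hyperedge of every $i$-block with $i\ge1$, add a new $(i-1)$-block. Join this *child* block to the hyperedge by a perfect matching with edges of length $k^i$.

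The number of vertices is
$$n=1+\sum_iq_{i+1}\prod_{j>i}e_j\le\prod_je_j.$$
Since $e_j\le q_{j+1}^2$ and $\log q_{j+1}\ge15\log q_j$, we get
$$\log n\le3\log q_s=3\prod_{i=0}^{s-1}\frac{15R}{k^i}.\tag{2}$$
Every $i$-block has weak diameter at most $3k^{i+1}$, by way of the clique it is matched to, or by way of $z$. The next lemma shows that most blocks cannot use these shortcuts simultaneously.

**Lemma 4.4.** *Every partition of $G(s,k)$ into clusters of strong diameter less than $R$ cuts at least half of the edges inside 0-blocks.*

**Proof.** The distance from $z$ to a 0-block is $k+\dots+k^s\ge R$. So the cluster of $z$ meets no 0-block. Call a hyperedge *split* if no cluster other than that of $z$ contains two of its vertices. Call a block *good* if it is the top block or is matched to a split hyperedge. We claim that a good $i$-block $B$ has at most $q_{i+1}$ hyperedges that are not split.

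Let $C$ be a cluster that meets $B$ and does not contain $z$. A simple path in $G[C]$ between two vertices of $B$ stays in $B$ and its descendant blocks. Indeed, leaving and returning would require either $z$ or two different vertices of the hyperedge matched to $B$. Consecutive visits of the path to $B$ lie in a common hyperedge of $B$, and they are at least $k^i$ apart along the path.

Let $I_C$ be the incidence graph between $C\cap B$ and the hyperedges of $B$ containing at least two vertices of $C$. By the preceding paragraph, $I_C$ is connected and has radius at most $2R/k^i+1\le g_i$. It is bipartite, so if it had a cycle it would have one of length at most $2g_i$. This is excluded by Lemma 4.3, and so $I_C$ is a tree.

The hyperedge nodes of this tree have degree at least two. There are therefore at most $|C\cap B|-1$ of them. Summing over $C$ proves the claim.

Thus all but a fraction $q_{i+1}/e_i=1/(2q_i)$ of the hyperedges of a good $i$-block are split. Descend from the top block, choosing a uniform hyperedge each time. We end at a uniformly random edge of a 0-block. It is split with probability at least $1-\sum_i1/(2q_i)\ge1/2$, and a split edge of a 0-block is cut. $\square$

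**Corollary 4.5.** *We have $\sigma(G(s,k))\ge R/4$. If $G(s,k)$ has a strong $(r,\rho,\lambda)$-partition for every $r>0$, then $\rho\lambda\ge R/2$.*

**Proof.** Edges of 0-blocks have length 1. Lemma 4.2 with $r=R/2$ and Lemma 4.4 give $2\sigma/R\ge1/2$. Likewise $\lambda/r\ge1/2$ for every $r<R/\rho$. $\square$

**Theorem 4.6.** *For every fixed $c\ge4$, the maximum of $\sigma(G)$ over $n$-vertex unit-length graphs with $\tau(G)\le c$ is*
$$\Theta\!\left(\frac{\log\log n}{\log\log\log n}\right).$$

**Proof.** The upper bound is Theorem 3.3. For the lower bound take $G=G(s,1)$, which has unit lengths and $R=s$.

Form a tree $T$ with one node per block, and join each node to the nodes of its child blocks by edges of length 1. Attach each vertex of $G$ to the node of its block by an edge of length $3/2$, counting $z$ in the top block. If two distinct vertices have blocks at distance $j$ in $T$, their distance in $T$ is $j+3$. Their distance in $G$ is at most $j+3$, since both can follow matching edges up to the lowest common ancestor block. So $T$ dominates $G$. Adjacent vertices have $j\le1$, and hence $\tau(G)\le4$.

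By Corollary 4.5, $\sigma(G)\ge s/4$. By (2), $\log|V(G)|\le3(15s)^s$. Given a large $n$, take the largest $s$ with $3(15s)^s\le\log n$, so that $s=\Omega(\log\log n/\log\log\log n)$. Add pendant vertices at $z$ until there are $n$ vertices. This preserves both bounds. $\square$

## 5. Lifting an HST to spanning trees of the graph

A *$k$-HST* is a rooted tree in which the edges from a node to its children have equal length, at most $1/k$ times the length of the edge to its parent. The lifting procedure of [14] produces a spanning tree of the metric and loses a factor $2k/(k-1)$. We show that no constant factor suffices for spanning trees of the graph, even with randomization.

**Theorem 5.1.** *Let $k\ge2$ and $s\ge1$ be integers.*

*(i) A single $k$-HST approximates the weighted graph $G(s,k)$ with distortion at most $10k$.*

*(ii) The graph $G'(s,k)$ obtained by subdividing its edges into unit edges satisfies $\alpha(G'(s,k))\le10k+2$.*

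*(iii) Both graphs have $\log n=O(15^sk^{s(s+1)/2})$ and $\sigma\ge k^s/4$. In both, strong $(r,\rho,\lambda)$-partitions for all $r>0$ require $\rho\lambda\ge k^s/2$.*

**Proof.** (i) Use a tree $T$ of the same shape as in Theorem 4.6. Give length $5k^{i+1}/2$ to all edges from the node of an $i$-block to its children in $T$. This is a $k$-HST. If the lowest common ancestor of two distinct vertices $u,v$ is the node of an $i$-block, then
$$d_G(u,v)\le2\sum_{j=1}^ik^j+3k^{i+1}\le5k^{i+1}\le d_T(u,v)\le10k^{i+1}.$$
If in addition $uv$ is an edge, its length is at least $k^i$. This proves (i).

(ii) For each edge $uv$ of length $\ell$, delete one of its $\ell$ unit edges uniformly at random. Hang the two remaining paths from $u$ and $v$ in $T$. The resulting tree dominates $G'(s,k)$. The expected distance between the ends of any of these unit edges is at most
$$1+\frac{\ell+d_T(u,v)}{\ell}\le10k+2.$$

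(iii) Here $R=k^s$, so the statements for $G(s,k)$ follow from (2) and Corollary 4.5. Subdivision raises the number of vertices from $n$ to at most $n^2k^s$, and it leaves the edges of 0-blocks unchanged. A partition of $G'(s,k)$ with strong diameter less than $R$ restricts to such a partition of $G(s,k)$. So Lemma 4.4 and Corollary 4.5 hold for $G'(s,k)$ as well. $\square$

**Corollary 5.2.** *Each of the following holds for infinitely many $n$.*

*(a) Some $n$-vertex graph has $\alpha(G)\le22$ and a weak $(r,2,22)$-partition for every $r>0$, while*
$$\sigma(G)=\Omega\bigl(2^{\sqrt{2\log\log n}}\bigr),$$
*and strong $(r,\rho,\lambda)$-partitions for all $r>0$ require $\rho\lambda=\Omega(2^{\sqrt{2\log\log n}})$. The graph can be chosen either with unit lengths, or weighted and within a factor 20 of a single 2-HST.*

*(b) Some $n$-vertex unit-length graph has $\sigma(G)/\alpha(G)=\Omega((\log n)^{1/3})$.*

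**Proof.** For (a), take $k=2$ in Theorem 5.1. Then $\log\log n\le s^2/2+O(s)$, so $s\ge\sqrt{2\log\log n}-O(1)$. The weak partitions come from Lemma 4.2.

For (b), take $G'(2,k)$. Then $\log n=O(k^3)$, $\alpha\le10k+2$ and $\sigma\ge k^2/4$. $\square$
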